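# Distributed Resource Allocation Under Switching and Triggering Errors: A Lipschitz Lyapunov Function for Every Convex Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much communication error a convex resource allocation algorithm tolerates when its graph switches. It is proved that every convex function on $\mathbb R^d$ with a minimizer has a Lipschitz Lyapunov function common to all descent steps that obey a given angle bound. This function drops by at least the length of each step, and its Lipschitz constant depends only on $d$ and the angle. In particular, the Kurdyka–Łojasiewicz inequality, which can fail for smooth convex functions, holds with universal two-sided bounds once gradient directions may be tilted by any positive angle. For event-triggered resource allocation, the gain from total error to total resource movement is therefore finite and independent of the conditioning of the costs. Arbitrary summable errors preserve convergence. For noisy gradients with state-dependent switching, the exact condition on nonincreasing Robbins–Monro step sizes is shown to be $\sum_k h_k^{3/2}<\infty$.

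**Index Terms.** Common Lyapunov function, event-triggered communication, resource allocation, stochastic approximation, switching graphs.

## I. Introduction

Generators sharing a load and servers sharing traffic both divide a fixed total at the least cost. Multi-agent algorithms do so by moving resources between neighbors whose marginal costs differ [2]–[5]. Event-triggered versions save messages by reusing old marginal costs, and thereby introduce gradient errors [6], [7].

On a fixed graph, summable errors are harmless for a simple reason. Exact steps do not increase a suitable distance to a solution, and an error changes that distance by at most a multiple of its size. The distance, however, is defined by the graph. Li, Shi, Qin and Wang [1] proposed a dynamic event-triggered algorithm for general convex costs on switching graphs. Their energy function depends on the active Laplacian, so its one-step inequalities do not telescope across switches. This raises the question of whether any function can play the role of the distance for all graphs at once.

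The standard tools do not supply one. Variable-metric Fejér arguments restrict the variation of the metric [8], [9], which excludes persistent switching. The Kurdyka–Łojasiewicz (KL) approach permits switching [10], [11], but convex functions need not have the KL property [12]. Length bounds for self-contracted curves [13]–[16] concern one fixed norm and exact steps. Their relaxation in [17] yields finite length in general dimension only for a small relaxation parameter. Converse Lyapunov theorems [18] assume stability and give no uniform relation between the slope of the function and its decrease.

Errors cause a difficulty that exact descent does not have. A tiny error in a steep direction can undo the decrease in cost achieved along a long path, so the sublevel sets are visited in an arbitrary order. Restarting an error-free estimate after each error multiplies its constant without bound.

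The contributions are as follows.

1. A common Lipschitz Lyapunov function is constructed for every convex, or even quasiconvex, cost with a minimizer (Theorem 1). It gives a KL inequality up to an arbitrarily small angle (Corollary 1). The key is a length inequality for convex sets visited in any order (Lemma 3).
2. The algorithm of [1] is shown to have a finite $\ell^1$ gain, for every error sequence and every horizon (Theorem 2). Convergence follows for all summable errors, with no monotone envelope, and under joint connectivity.
3. For stochastic gradient iterations with arbitrary predictable, uniformly positive definite and bounded preconditioners, almost sure convergence on all smooth convex problems is characterized by $\sum_k h_k^{3/2}<\infty$ (Theorem 3). For one fixed matrix, $\sum_k h_k^2<\infty$ suffices by [19]. The corresponding step exponent $2/3$ appears in [20] as a sufficient condition under Łojasiewicz assumptions.

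*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $t_+=\max\{t,0\}$. The convex hull and relative interior are written $\operatorname{conv}$ and $\operatorname{ri}$. For integers, $(s,t]=\{s+1,\dots,t\}$.

## II. Preliminaries

Agents $i=1,\dots,n$, with $n\ge2$, hold allocations $X_i\in\mathbb R^m$ and demands $C_i\in\mathbb R^m$. They solve

$$\min\ G(X)=\sum_{i=1}^n g_i(X_i)\quad\text{s.t.}\quad X\in\Omega=\Big\{X:\sum_iX_i=\sum_iC_i\Big\}.\tag{1}$$

Each $g_i$ is convex with an $l$-Lipschitz gradient. The solution set $\mathcal X^*$ is nonempty and may be unbounded. Let $\Pi$ be the orthogonal projection onto $\Omega_0=\{X:\sum_iX_i=0\}$. A point $X\in\Omega$ is optimal exactly when $\Pi\nabla G(X)=0$.

Let $L(k)$ be the Laplacian of the undirected graph active at time $k$, tensored with $I_m$. Assume that for some $\lambda,\mu>0$ and an integer $B\ge1$,

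$$\|L(k)\|\le\lambda,\qquad \sum_{j=k}^{k+B-1}L(j)\succeq\mu\Pi\quad\text{for all }k.\tag{2}$$

Switching among finitely many connected graphs, as in [1], satisfies (2) with $B=1$.

Two classical facts are used [21]. By *John's theorem*, a convex body in $\mathbb R^d$ contains an ellipsoid whose dilate by the factor $d$ about its center contains the body. The factor is $\sqrt d$ for symmetric bodies. By *Blaschke's theorem*, the nonempty compact convex subsets of a compact set form a compact space under the Hausdorff distance.

The next two lemmas treat decreasing sets without errors. They adapt the mean-width idea of Manselli and Pucci [13].

**Lemma 1.** For $d\ge0$ and $c\in(0,1]$ there is $A_d(c)\ge1/c$ with the following property. Let $a_0,\dots,a_N$ be affine functions on a closed Euclidean ball of dimension at most $d$. Let $\phi_N\ge a_N$ be bounded and convex on the ball, and put $\phi_k=\max\{a_k,\phi_{k+1}\}$. Suppose that for $0\le k<N$ there are $\Delta_k>0$ and points $u_k$ of the ball with

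$$|a_k-a_{k+1}|\le\Delta_k,\qquad a_k(u_k)\ge\phi_{k+1}(u_k)+c\Delta_k.\tag{3}$$

Then $T:=\sum_k\Delta_k\le A_d(c)M$, where $M:=\sup(\phi_0-\phi_N)$.

*Proof.* For $d=0$, sum (3). For $d\ge1$, use induction and put $A=A_{d-1}(c/2)$ and $\rho=1/(2A)$. Assume that the ball is $\mathbb B\subset\mathbb R^d$.

First suppose that all $u_k$ lie in a slab of width $\rho$. Choose orthogonal coordinates $u=(v,w)$ in which the slab is $\{w\in I\}$. Let $b$ be the point of $I$ nearest to $0$. Subtract $a_N$ from all the functions, and put $\tau_k=\sum_{j\ge k}\Delta_j$. By (3), $\|\nabla(a_k-a_i)\|\le\tau_k-\tau_i$ for $i\ge k$.

The ball $\{v:(v,b)\in\mathbb B\}$ contains the first component $v_k$ of each $u_k$. On it define

$$a_k'(v)=a_k(v,b)+\rho\tau_k,\qquad \phi_N'(v)=\inf\{\phi_N(v,w):w\in I,\ (v,w)\in\mathbb B\}.$$

Then $\phi_N'$ is convex and $\phi'_N\ge0=a_N'$. For $k<i\le N$,

$$(a_k'-a_i')(v_k)\ge(a_k-a_i)(u_k),\qquad (a_k'-\phi_N')(v_k)\ge(a_k-\phi_N)(u_k).$$

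Hence the primed functions satisfy (3) with $2\Delta_k$ and $c/2$. Also $a_k'(v)\le a_k(v,w)+2\rho T$ for $w\in I$, so their value of $M$ is at most $M+2\rho T$. Induction gives $2T\le A(M+2\rho T)$, that is, $T\le AM$.

In general, split the indices into consecutive blocks, closing a block as soon as its points $u_i$ fit in no slab of width $\rho$. An unfinished last block contributes at most $AM$.

Take a closed block $\{j,\dots,k-1\}$ and put $s=\sum_{i=j}^{k-1}\Delta_i$. Apply the slab case to all its indices but the last, and (3) to the last. This gives $s\le2A\sup(\phi_j-\phi_k)$. So for some $i$ in the block, the concave function $\psi=a_i-\phi_k$ is at least $s/(3A)$ at some point $u^*$.

For each $t$ in the block, $\psi(u_t)\ge(a_i-a_t)(u_t)\ge-s$. By John's theorem, the convex hull of these $u_t$ contains a ball of radius $\rho/(2d)$. Shrink that ball toward $u^*$ by the factor $1/(8A)$. By concavity, $\phi_j-\phi_k\ge\psi\ge s/(6A)$ on a ball of radius $1/(32dA^2)$.

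The differences $\phi_j-\phi_k$ are nonnegative and telescope. Averaging over $\mathbb B$ gives $T\le\big(A+6A(32dA^2)^d\big)M$. ∎

**Lemma 2.** For $d\ge1$ and $c\in(0,1]$ there is $\Lambda(d,c)\ge1$ with the following property. Let $\nu$ be a seminorm on $\mathbb R^d$, let $K_1\supset\dots\supset K_N$ be convex, and let $y_0\in\mathbb R^d$. Suppose that $y_k\in K_k$ and $\Delta_k>0$ satisfy

$$\nu(y_k-y_{k-1})\le\Delta_k,\qquad \nu(y_{k-1}-y)\ge c\Delta_k\quad(y\in K_k).$$

Then $\sum_k\Delta_k\le\Lambda(d,c)\,\nu(y_0-z)$ for every $z\in K_N$.

*Proof.* Pass to the quotient by the kernel of $\nu$ and apply John's theorem. After replacing $c$ by $c/\sqrt d$, the norm may be taken to be Euclidean. Translate so that $z=0$. Separation gives unit vectors $u_k$ with $\langle u_k,y_{k-1}-y\rangle\ge c\Delta_k$ on $K_k$.

Put $t_k=\|y_0\|+\Delta_1+\dots+\Delta_k$, so that $t_k\ge\|y_k\|$ and $t_0>0$. Define $a_k(u)=\langle u,y_k\rangle/t_k$ on $\mathbb B$. For $i\ge k$, the point $(t_{k-1}/t_i)y_i$ lies in $K_k$. Therefore

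$$(a_{k-1}-a_i)(u_k)\ge c\Delta_k/t_{k-1},\qquad |a_{k-1}-a_k|\le2\Delta_k/t_{k-1}.$$

Lemma 1, with $\phi_N=a_N$ and $M\le2$, gives $\log(t_N/t_0)\le\sum_k\Delta_k/t_{k-1}\le A_d(c/2)$. ∎

## III. Main Results

The algorithm of [1] is

$$\begin{aligned}Z(k)&=Z(k-1)+L(k)\big(\nabla G(X(k))-e(k)\big),\\ X(k+1)&=C-2hZ(k)+hZ(k-1),\end{aligned}\tag{4}$$

where $C$ stacks the demands, $Z(-1)=0$, and $X(0)$ is arbitrary. The error $e(k)$ is the difference between the current gradients and the last transmitted ones. No triggering rule is fixed here, and $e(k)$ may be any sequence.

### A. A Common Lipschitz Lyapunov Function

A *$c$-chain* consists of points $y_0,\dots,y_N\in\mathbb R^d$ and, for $1\le k\le N$, convex sets $K_k\ni y_k$, vectors $u_k\in\mathbb B$ and numbers $\Delta_k>0$, $\varepsilon_k\ge0$ such that

$$\|y_k-y_{k-1}\|\le\Delta_k,\qquad \langle u_k,y_{k-1}-y\rangle\ge c\Delta_k-\varepsilon_k\quad(y\in K_k).\tag{5}$$

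Any two of the sets must be comparable under inclusion, but **their order need not be related to time**.

**Lemma 3.** For $d\ge1$ and $c\in(0,1]$ there is $\Gamma=\Gamma(d,c)$ such that every $c$-chain and every $z\in\bigcap_kK_k$ satisfy

$$\sum_k\Delta_k\le\Gamma\Big(\sum_k\varepsilon_k+\max_k|\langle u_k,y_0-z\rangle|\Big).\tag{6}$$

*Proof.* The proof considers a minimal set of normals for which (6) fails. Wherever the normals fill out most of this set, one fixed linear functional will measure the subsequent progress.

*Step 1: a minimal set.* Call a nonempty compact convex set $U\subset\mathbb B$ *tame* if there are $\Gamma,\delta>0$ such that (6) holds for all $c$-chains whose vectors $u_k$ lie within distance $\delta$ of $U$. It must be shown that $\mathbb B$ is tame. Suppose it is not.

The intersection of a totally ordered family of non-tame sets is non-tame. Indeed, if it were tame with margin $\delta$, then by compactness some member would lie within $\delta/2$ of it and would be tame. Zorn's lemma gives a minimal non-tame set $U$.

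Choose $\bar u\in\operatorname{ri}U$ and $\theta\in(0,1]$ with

$$D:=\bar u+\theta(U-U)\subset\operatorname{ri}U.$$

Let $\mathcal M$ be the family of nonempty compact convex subsets of $U$ that do not contain $D$. Any compact convex subset of $U$ sufficiently close to $U$ contains $D$. So the Hausdorff closure of $\mathcal M$ consists of proper subsets of $U$, which are tame. By Blaschke's theorem and a finite subcover, one pair $(\Gamma_0,\delta_0)$ works for all members of $\mathcal M$. If $\mathcal M$ is empty, take $\Gamma_0=\delta_0=1$.

Fix, in this order,

$$A=\frac{2\Gamma_0+1}{c},\qquad \Lambda=\Lambda\Big(d,\frac1{2A}\Big),\qquad \delta=\min\Big\{\delta_0,\frac{\theta}{12\Lambda}\Big\}.$$

Take any chain whose $u_k$ lie within $\delta$ of $U$, and any $z\in\bigcap_k K_k$. Proving (6) with a constant independent of the chain will give a contradiction.

Write $\nu(w)=\max_k|\langle u_k,w\rangle|\le\|w\|$ and $R=\nu(y_0-z)$. Let $T(s,t)$ and $E(s,t)$ be the sums of $\Delta_k$ and $\varepsilon_k$ over $(s,t]$, and put $E=E(0,N)$. Let $K(s,t)$ be the smallest set $K_k$ with $k\in(s,t]$.

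*Step 2: decomposition of the chain.* Let $u_k'$ be the point of $U$ nearest to $u_k$. Call $(s,t]$ *wide* if $D\subset\operatorname{conv}\{u_k':k\in(s,t]\}$. On an interval that is not wide, (6) holds with $\Gamma_0$.

For $y\in K(s,t)$, (5) gives $c\Delta_t\le\varepsilon_t+T(s,t-1)+\nu(y_s-y)$. Consequently, whenever $(s,t-1]$ is not wide,

$$T(s,t)\le A\big(E(s,t)+\nu(y_s-y)\big)\qquad(y\in K(s,t)).\tag{7}$$

Start at $s=0$ and repeat the following while $(s,N]$ is wide. Take the least $t$ for which $(s,t]$ is wide, and choose $j\in(s,t]$ with $K_j=K(s,t)$.

- If $T(s,t)\le2AE(s,t)$, call $(s,t]$ a *reset* and continue from $t$.
- Otherwise, call $(s,j]$ an *advance* and continue from $j$. In this case (7) gives $\nu(y_s-y)\ge T(s,j)/(2A)>0$ for all $y\in K_j$.

This partitions $(0,N]$ into resets, advances, and a remainder that is not wide.

Consider consecutive advances with endpoints $s_0<\dots<s_q$. For $1\le i<q$, the point $y_{s_i}$ lies in $K_{s_i}$ but not in $K_{s_{i+1}}$. Comparability forces $K_{s_{i+1}}\subset K_{s_i}$. Lemma 2 therefore gives

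$$T(s_0,s_q)\le\Lambda\,\nu(y_{s_0}-y)\qquad(y\in K_{s_q}).\tag{8}$$

*Step 3: progress between resets.* Let the resets be $(a_i,b_i]$ for $i=1,\dots,p$. Put $r_i=T(a_i,b_i)+E(a_i,b_i)$, so that $r:=\sum_ir_i\le(2A+1)E$. By (5),

$$\langle u_k,y-y_{b_i}\rangle\le r_i\qquad\big(k\in(a_i,b_i],\ y\in K(a_i,b_i)\big).\tag{9}$$

For $1\le i<p$, put $T_i=T(b_i,a_{i+1})$ and $w_i=y_{a_{i+1}}-y_{b_i}$. The claim is

$$\frac{\theta}{2\Lambda}T_i\le2\Lambda r_i+2\delta T_i-\langle\bar u,w_i\rangle.\tag{10}$$

This is trivial if $b_i=a_{i+1}$. Otherwise (8) gives $T_i\le\Lambda\nu(w_i)$. Moreover, $\langle u_k,w_i\rangle\le\Lambda r_i$ for all $k\in(a_i,b_i]$, for one of two reasons.

- If $K_{a_{i+1}}\subset K(a_i,b_i)$, this follows from (9).
- If the reverse inclusion holds, some $y_j$ with $j\in(a_i,b_i]$ lies in $K_{a_{i+1}}$. Then (8) gives $\|w_i\|\le T_i\le\Lambda r_i$.

The reset is wide, so $\langle v,w_i\rangle\le\beta:=\Lambda r_i+\delta T_i$ for every $v\in D$. With $\omega=\max_{u,u'\in U}\langle u-u',w_i\rangle$, this says

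$$\gamma:=\beta-\langle\bar u,w_i\rangle\ge\theta\omega\ge0.$$

Every $u_k$ of the whole chain is within $\delta$ of $U$. Hence

$$\nu(w_i)\le|\langle\bar u,w_i\rangle|+\omega+\delta T_i\le2\beta+\gamma+\frac\gamma\theta\le\frac2\theta\big(2\beta-\langle\bar u,w_i\rangle\big).$$

Together with $T_i\le\Lambda\nu(w_i)$, this proves (10).

*Step 4: summation.* Suppose $p\ge1$. Put $P=T(0,b_p)$ and $T_0=T(0,a_1)$. By (8), $T_0\le\Lambda R$. Telescoping gives

$$-\sum_{i=1}^{p-1}\langle\bar u,w_i\rangle\le\langle\bar u,y_0-y_{b_p}\rangle+T_0+r.$$

Some convex combination $u$ of the vectors $u_k$ in the last reset satisfies $\|u-\bar u\|\le\delta$. By (9) with $y=z$,

$$\langle\bar u,y_0-y_{b_p}\rangle\le\delta P+\langle u,y_0-z\rangle+\langle u,z-y_{b_p}\rangle\le\delta P+R+r.$$

Sum (10) and use $P\le T_0+r+\sum_{i=1}^{p-1}T_i$ to obtain

$$\frac{\theta}{2\Lambda}P\le3\delta P+2T_0+(2\Lambda+3)r+R.$$

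By the choice of $\delta$,

$$P\le\frac{4\Lambda}{\theta}\big((2\Lambda+1)R+(2\Lambda+3)(2A+1)E\big).$$

If $p=0$, put $P=0$.

By (8), the advances that remain contribute at most $\Lambda(P+R)$. The remainder is not wide and contributes at most $\Gamma_0\big(E+(1+\Lambda)(P+R)\big)$. Thus $T(0,N)$ is at most a fixed multiple of $E+R$. So $U$ is tame, a contradiction. ∎

For $F:\mathbb R^d\to(-\infty,\infty]$, write $K_F(y)=\{x:F(x)\le F(y)\}$. The function is *quasiconvex* if all these sets are convex.

**Theorem 1.** Let $c\in(0,1]$ and $\Gamma=\Gamma(d,c)$. For every quasiconvex $F$ on $\mathbb R^d$ with a nonempty set $S$ of minimizers, there is $V:\mathbb R^d\to\mathbb R$ such that:

(a) $V$ is $\Gamma$-Lipschitz, and $\operatorname{dist}(x,S)\le V(x)\le\Gamma\operatorname{dist}(x,S)$.

(b) $V(y)\le V(x)-\Delta$ whenever $\|x-y\|\le\Delta$ and $\operatorname{dist}(x,K_F(y))\ge c\Delta$.

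If $F$ is convex and differentiable, the distance condition in (b) is implied by

$$\nabla F(x)\ne0,\qquad F(x)-F(y)\ge c\Delta\|\nabla F(x)\|.\tag{11}$$

*Proof.* The function is an available storage in the sense of Willems [22]. A *move* from $x$ to $y$ carries a number $\Delta>0$ with $\Delta\ge\|x-y\|$. Its *reward* is $\Delta-\Gamma\varepsilon$, where

$$\varepsilon=\big(c\Delta-\operatorname{dist}(x,K_F(y))\big)_+.$$

Let $V(x)$ be the supremum of the total reward over finite sequences of moves starting at $x$, including the empty sequence.

Every such sequence is a $c$-chain with $K_k=K_F(y_k)$. Indeed, take for $u_k$ the unit vector pointing to $y_{k-1}$ from its projection onto the closure of $K_k$, or $u_k=0$ if the distance is zero. Each $K_k$ contains $S$, so Lemma 3 gives $0\le V(x)\le\Gamma\operatorname{dist}(x,S)$.

Prefixing a move gives $V(x)\ge V(y)+\Delta-\Gamma\varepsilon$. The case $\varepsilon=0$ is (b). The choice $\Delta=\|x-y\|$ gives the Lipschitz bound. Taking also $y\in S$ with $\|x-y\|\to\operatorname{dist}(x,S)$ makes $\varepsilon\to0$ and gives the lower bound in (a).

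Finally, for convex differentiable $F$ and $y'\in K_F(y)$, one has $\|\nabla F(x)\|\,\|x-y'\|\ge F(x)-F(y)$. This proves the last assertion. ∎

**Corollary 1.** For $\vartheta\in(0,\pi/2)$ there is $\Gamma_1=\Gamma_1(d,\vartheta)$ with the following property. For every differentiable convex $F$ with $S\neq\emptyset$, there is a continuous $W\ge0$ that vanishes exactly on $S$, is $C^\infty$ off $S$, and satisfies there

$$1\le\|\nabla W\|\le\Gamma_1,\qquad \angle(\nabla W,\nabla F)\le\vartheta.$$

*Proof.* Take $V$ for $c=\frac12\sin\vartheta$. The field $\mathbf n=\nabla F/\|\nabla F\|$ is continuous off $S$. If $v$ is a unit vector with $\langle\mathbf n(x),v\rangle>c$, then (11) holds for $y=x-\Delta v$ and small $\Delta$. Hence $\langle\nabla V(x),v\rangle\ge1$ wherever $V$ is differentiable, which is almost everywhere.

Take a locally finite smooth partition of unity $\{\chi_j\}_{j\ge1}$ on $\mathbb R^d\setminus S$ with compact supports. Let $V_j$ be a mollification of $V$. Choose its radius so small that the averaging balls centered in $\operatorname{supp}\chi_j$ miss $S$, that $\mathbf n$ varies by less than $c$ on each of them, and that on $\operatorname{supp}\chi_j$,

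$$|V_j-V|\le V/2,\qquad \|\nabla\chi_j\|\,|V_j-V|\le2^{-j-1}.$$

Put $W=2\sum_j\chi_jV_j$ off $S$ and $W=0$ on $S$. Then $V\le W\le3V$, and $\nabla W$ is within distance $1$ of $2\sum_j\chi_j\nabla V_j$. Thus $\|\nabla W\|\le2\Gamma+1$, and $\langle\nabla W,v\rangle\ge1$ for all unit $v$ with $\langle\mathbf n,v\rangle\ge\sin\vartheta$. The last property gives both the lower bound on the norm and the angle bound. ∎

**Remark 1.** The KL inequality asks for $W=\varphi(F-\min F)$ with $\|\nabla W\|\ge1$ near $S$, which corresponds to $\vartheta=0$. It fails for some smooth convex functions in the plane [12]. Corollary 1 shows that any positive angle removes the obstruction. It also supplies an upper bound on $\|\nabla W\|$, which the KL inequality lacks. This upper bound is what controls errors.

### B. Event-Triggered Resource Allocation

**Theorem 2.** Assume (2) and $2h\lambda l\le1-\sigma$, where $h,\sigma>0$. There is $\Gamma_2$, depending only on $n,m,B,\lambda/\mu$ and $\sigma$, such that for every error sequence and every $N$, algorithm (4) satisfies

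$$\begin{aligned}&\sum_{k=1}^N\Big(\|X(k+1)-X(k)\|+h\mu\|\Pi\nabla G(X(k))\|\Big)\\&\qquad\le\Gamma_2\Big(\operatorname{dist}(C,\mathcal X^*)+\|X(1)-C\|+h\lambda\sum_{k=1}^N\|e(k)\|\Big).\end{aligned}\tag{12}$$

If $\sum_k\|e(k)\|<\infty$, then $X(k)$ converges to a solution of (1), $Z(k)$ converges, and $\sum_{k\ge1}\big(G(X(k))-\min_\Omega G\big)<\infty$.

*Proof.* For $k\ge1$, put $Y(k)=C-hZ(k-1)$ and $q(k)=h\big(Z(k-1)-Z(k-2)\big)$. The state $\xi=(Y,q)$ lies in $\Omega\times\Omega_0$, and $X=Y-q\in\Omega$. An error-free step is

$$q^+=hL\nabla G(Y-q),\qquad Y^+=Y-q^+.$$

Convexity and smoothness at $X$, together with $L^2\preceq\lambda L$, give

$$G(Y^+)-G(Y)\le-\langle\nabla G(X),q^+\rangle+\frac l2\|q^+-q\|^2\le-\frac{\|q^+\|^2}{h\lambda}+l\big(\|q^+\|^2+\|q\|^2\big).$$

On $\Omega\times\Omega_0$ define the convex function $F(Y,q)=h\lambda G(Y)+\frac12\|q\|^2$. Its minimizers form $\mathcal X^*\times\{0\}$, and

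$$F(\xi^+)\le F(\xi)-\frac\sigma2\big(\|q^+\|^2+\|q\|^2\big).$$

Fix $k\ge1$. Starting from $\xi_0=\xi(k)$, run $B$ error-free steps with the matrices $L(k),\dots,L(k+B-1)$. Denote the states by $\xi_j=(Y_j,q_j)$, and put $X_j=Y_j-q_j$ and $Q=\sum_{j=0}^B\|q_j\|$. Then

$$F(\xi_0)-F(\xi_B)\ge\frac{\sigma Q^2}{2(B+1)},\qquad \|\xi_B-\xi_0\|\le2Q,\qquad \|X_j-Y_0\|\le2Q.$$

For $j<B$, one has $\|hL(k+j)\nabla G(Y_0)\|\le\|q_{j+1}\|+2h\lambda lQ\le2Q$. By (2),

$$h\mu\|\Pi\nabla G(Y_0)\|\le2BQ.\tag{13}$$

So the gradient of $F$ within $\Omega\times\Omega_0$ has norm at most $(2B\lambda/\mu+1)Q$ at $\xi_0$. If $Q>0$, then (11) holds with

$$\Delta=2Q,\qquad c=\frac{\sigma}{4(B+1)(2B\lambda/\mu+1)}.$$

Theorem 1 provides one function $V$, the same for all switching patterns, with $V(\xi_B)\le V(\xi_0)-2Q$. This is trivial when $Q=0$.

In the norm $\|Y\|+\|q\|$, an error-free step is $2$-Lipschitz, and an error $e$ displaces the next state by at most $2h\lambda\|e\|$. Thus, for $0\le j\le B$, the true state $\xi(k+j)$ is within

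$$\eta=2^Bh\lambda\sum_{i=k}^{k+B-1}\|e(i)\|$$

of $\xi_j$ in this norm. Since $V$ is Lipschitz,

$$V(\xi(k+B))\le V(\xi(k))-2Q+\Gamma\eta.\tag{14}$$

Also $\|X(k+j)-Y_0\|\le2Q+\eta$. By (13) and $\mu\le B\lambda$, each of the $B$ summands of (12) in this window is at most $(4+3B)(Q+\eta)$.

Set $e(k)=0$ for $k>N$, which does not alter (12), and sum (14) over $k=1,1+B,1+2B,\dots$. Since $V\ge0$ and $X(1)=C-2q(1)$, the bound

$$V(\xi(1))\le\Gamma\big(\operatorname{dist}(C,\mathcal X^*)+\|X(1)-C\|\big)$$

proves (12).

For summable errors, (12) shows that $X(k)$ converges in $\Omega$ and that $\Pi\nabla G$ vanishes at the limit $X^*$. The remaining claims follow from

$$\|Z(k)-Z(k-1)\|\le\lambda\big(\|\Pi\nabla G(X(k))\|+\|e(k)\|\big)$$

and from $G(X)-G(X^*)\le\|\Pi\nabla G(X)\|\,\|X-X^*\|$ on $\Omega$. ∎

**Remark 2.** The thresholds in [1] are bounded by a geometric sequence. Theorem 2 therefore establishes the convergence stated in [1, Theorem 1], with $l$ read as the largest local Lipschitz constant, and doubles its step-size range. Condition (2) also allows disconnected instants, such as those caused by denial-of-service attacks.

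**Remark 3.** Because (12) holds on every horizon, the errors need not be known to be summable in advance. Suppose that at each time, each agent either has error at most $\alpha(k)$, where $\sum_k\alpha(k)<\infty$, or has transmitted within the last $H$ steps. Then

$$\sum_{k=1}^N\|e(k)\|\le\sqrt n\sum_k\alpha(k)+lH\sum_{k=0}^N\|X(k+1)-X(k)\|.$$

Take $\Gamma_2$ for $\sigma=1/2$. If $h\lambda l\le\min\{1/4,\,1/(2H\Gamma_2)\}$, the increments with $k\ge1$ are absorbed by the left side of (12). Convergence follows.

### C. Noisy Gradients

Let $F$ be convex on $\mathbb R^d$, with an $l$-Lipschitz gradient and a minimizer. Consider

$$x_{k+1}=x_k-h_kA_k\big(\nabla F(x_k)-e_k+\zeta_k\big)\tag{15}$$

under the following assumptions, relative to a filtration $(\mathcal F_k)$.

- $A_k$ is symmetric and $\mathcal F_k$-measurable, with $\mu I\preceq A_k\preceq\lambda I$.
- $\zeta_k$ is $\mathcal F_{k+1}$-measurable, with $\mathbb E[\zeta_k\mid\mathcal F_k]=0$ and $\mathbb E\|\zeta_k\|^2\le s^2$.
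- $\sum_kh_k\|e_k\|<\infty$ almost surely.

Taking $F=G|_\Omega$ and $A_k=L(k)|_{\Omega_0}$ for connected graphs gives the center-free algorithm [2] with noise, triggering errors and state-dependent switching.

**Theorem 3.** Let $h_k>0$ be deterministic and nonincreasing, with $\sum_kh_k=\infty$ and $\sum_kh_k^2<\infty$. Every process (15) converges almost surely to a minimizer if and only if

$$\sum_kh_k^{3/2}<\infty.$$

*Proof.* Necessity is proved in Example 1. For sufficiency, discard finitely many steps so that $h_k\le\min\{1,1/(\lambda l)\}$.

The exact step $y^+=y-h_kA_k\nabla F(y)$ lowers $F$ by at least $\frac12h_k\mu\|\nabla F(y)\|^2$. Theorem 1 with $c=\mu/(2\lambda)$ gives

$$V(y^+)\le V(y)-\lambda h_k\|\nabla F(y)\|.$$

Filter the noise by setting $w_0=0$ and $w_{k+1}=(1-h_k)w_k-h_kA_k\zeta_k$. Then $y_k=x_k-w_k$ satisfies

$$y_{k+1}=y_k-h_kA_k\nabla F(y_k)+p_k,\qquad \|p_k\|\le(1+\lambda l)h_k\|w_k\|+\lambda h_k\|e_k\|.$$

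Orthogonality of martingale differences gives

$$\mathbb E\|w_k\|^2\le\lambda^2s^2\sum_{j<k}h_j\pi_{jk},\qquad \pi_{jk}=h_j\prod_{j<i<k}(1-h_i).$$

Put $\tau_k=\sum_{j<k}h_j$, and let $\bar h(t)=h_j$ on $[\tau_j,\tau_{j+1})$. For $k\ge1$, choose $j^*$ with $\tau_{j^*}\le\tau_k/2<\tau_{j^*+1}$. The weights $\pi_{jk}$ telescope. Their total is at most $1$, and those with $j<j^*$ total at most $e^{-\tau_k/2}$. For $j\ge j^*$, monotonicity gives $h_j\le\bar h(\tau_k/2)$. Hence

$$\mathbb E\|w_k\|\le\lambda s\,\psi(\tau_k),\qquad \psi(t)=\sqrt{\bar h(t/2)}+e^{-t/4}.$$

Both $\psi$ and $h_k$ are nonincreasing, so

$$\sum_{k\ge1}h_k\psi(\tau_k)\le\int_0^\infty\psi(t)\,dt=2\sum_kh_k^{3/2}+4<\infty.$$

Almost surely, then, $\sum_kh_k\|w_k\|$ and $\sum_k\|p_k\|$ are finite. Summing

$$V(y_{k+1})\le V(y_k)-\lambda h_k\|\nabla F(y_k)\|+\Gamma\|p_k\|$$

shows that $\sum_kh_k\|\nabla F(y_k)\|<\infty$. So $y_k$ converges, and its limit is a minimizer because $\sum_kh_k=\infty$.

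Finally, $w_k=-\sum_{j<k}h_jw_j-\sum_{j<k}h_jA_j\zeta_j$. The first series converges absolutely, and the second is an $L^2$-bounded martingale. Thus $w_k$ converges almost surely. Its limit is $0$, since $\sum_kh_k\|w_k\|<\infty$ and $\sum_kh_k=\infty$. ∎

## IV. Examples

The examples are evaluated analytically; no simulations are reported.

**Example 1 (the exponent $3/2$ is necessary).** Take $n=3$, $m=1$, $C=X(0)=0$, $g_1(x)=x^2/2$ and $g_2=g_3=0$. The gradient of agent 1 carries independent standard normal noise $\zeta_k$, and there are no other errors. Activate the path 1–2–3 when $X_1(k)\ge0$, and the path 1–3–2 otherwise. On $\Omega_0$, both Laplacians have eigenvalues $1$ and $3$.

Let $s_k=1$ in the first case and $s_k=-1$ in the second, and put $D_k=X_2(k)-X_3(k)$. Then

$$X_1(k+1)=(1-h_k)X_1(k)-h_k\zeta_k,\qquad D_{k+1}=D_k+h_k|X_1(k)|+h_ks_k\zeta_k.$$

The series $\sum_kh_ks_k\zeta_k$ converges almost surely. The variable $X_1(k)$ is centered Gaussian, and its variance satisfies $v_{k+1}=(1-h_k)^2v_k+h_k^2$. Choose $k_0$ with $\kappa:=h_{k_0}\le1/2$. Then $v_k\ge\kappa h_k$ for all $k>k_0$ by induction, because $(1-2h_k)\kappa h_k+h_k^2\ge\kappa h_{k+1}$.

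Suppose $\sum_kh_k^{3/2}=\infty$, and suppose that $\mathcal E=\{\sum_kh_k|X_1(k)|\le M\}$ has positive probability for some $M$. Choose $a>0$ with $\mathbb P(|\zeta_0|\le a)\le\mathbb P(\mathcal E)/2$. For $k>k_0$,

$$\mathbb E\big[|X_1(k)|\mathbf 1_{\mathcal E}\big]\ge\tfrac12a\,\mathbb P(\mathcal E)\sqrt{\kappa h_k}.$$

Multiplying by $h_k$ and summing contradicts the definition of $\mathcal E$. Hence $D_k\to+\infty$ almost surely.

For $h_k=(k+1)^{-p}$, the allocation in this example diverges when $1/2<p\le2/3$. By Theorem 3, every process (15) converges when $2/3<p\le1$.

**Example 2 (the angle must be positive).** Let $F(x)=x_1^2+M^2x_2^2$. If $\nabla W$ is parallel to $\nabla F$ and nonzero off the origin, then $W$ is constant on each level ellipse. The values of $\|\nabla W\|$ at $(0,1/M)$ and $(1,0)$ therefore have ratio $M$. So Corollary 1 fails at $\vartheta=0$ even for quadratics.

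**Example 3 (the dimension must enter).** Let $F(x)$ be the largest index $i$ with $x_i\ne0$, and let $F(0)=0$. Its sublevel sets are subspaces. Starting from $(1,\dots,1)$, set the coordinates to zero one at a time, last first. Each step satisfies the hypothesis of Theorem 1(b) with $\Delta=1$. Hence $V(1,\dots,1)\ge d$, and $\Gamma(d,c)\ge\sqrt d$.

## V. Conclusion

Every convex cost with a minimizer in finite dimension has a Lipschitz Lyapunov function common to all uniformly conditioned descent steps. It replaces the graph-dependent distance in the analysis of event-triggered resource allocation. It gives a finite $\ell^1$ gain from errors to resource movement, and the exact step-size condition under noise and state-dependent switching.

The constant $\Gamma(d,c)$ is obtained by compactness and is not explicit, and the results do not bound the number of transmissions. Determining the growth of $\Gamma$, and how much the separable structure of (1) reduces it, is left for future work.
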